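\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,bm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bs}{\bm{\sigma}}
\newcommand{\bxi}{\bm{\xi}}
\newcommand{\bdel}{\bm{\delta}}
\newcommand{\btau}{\bm{\tau}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\lc}{\lambda_{\rm c}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

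\begin{document}

\title{Cluster Collapse and a Ceiling on Cooperation\\ in Decision Learning over Multi-Task Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the multi-task diffusion algorithm of Marano and Sayed, each agent forms a private decision from its own data and cooperates only with neighbors whose private decision is the same. Clustering errors become exponentially rare as the step-size $\mu$ vanishes. This paper asks whether they can be neglected for agents far from any cluster border, and shows that they cannot. A single border agent whose private decision oscillates can mix the statuses of two clusters, after which one entire cluster is wrong for a time of order $1/\mu$. We derive the exact asymptotics of this effect for any graph and any number of hypotheses, together with an explicit sufficient condition for it to occur. Every agent of the affected cluster then errs more often than it would in isolation, by a factor at least of order $1/\mu$. We also show that no network can raise the error exponent above a fixed ceiling. For two hypotheses the best ceiling is found in closed form. For weak signals it is $\frac74+\frac12\log 2\approx 2.097$ times the exponent of one agent, whereas perfect clustering predicts a gain equal to the cluster size.
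\end{abstract}

\begin{IEEEkeywords}
Multi-task networks, diffusion schemes, distributed detection, clustering errors, large deviations, exact asymptotics.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{C}{ooperation} allows adaptive agents to make up for a short memory. An agent that discounts its past at rate $\mu$ errs with probability roughly $e^{-E/\mu}$. When $S$ such agents observe the same phenomenon and diffuse their statistics, they can reach $e^{-SE/\mu}$.

In a \emph{multi-task} network the agents may observe different phenomena, so they must also find out whom to cooperate with. Algorithm IA of Marano and Sayed~\cite{MS} gives each agent two statistics. A private one selects the neighbors, and a shared one produces the decision. The analysis in~\cite{MS} assumes that the selection is always right, and brackets the error probability, approximately, between that of perfect clustering and that of an isolated agent. The simulations reported there show that the bracket can fail for agents on a cluster border.

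This paper asks about all the other agents. \emph{Is an agent deep inside a large cluster protected from clustering errors?} As $\mu\to0$ it is not, for two reasons. First, a border agent carries its shared statistic along whenever it changes sides, and finitely many changes can overturn a whole cluster. Second, an agent whose private decision is wrong disconnects from exactly those neighbors that would correct it.

\subsection{Related Work}

For a fixed combination matrix, Matta, Braca, Marano, and Sayed found the error exponents of adaptive diffusion detection~\cite{Matta1}, and its exact asymptotics for non-lattice statistics~\cite{Matta2}. Multiple hypotheses are treated in~\cite{ASL}. Large deviations over random topologies that are independent of the data are studied in~\cite{Bajovic}. Recently, Carpentiero \emph{et al.}~\cite{Carp} showed that decentralization costs a constant factor in error probability in single-task, non-adaptive problems. In none of these works do the links depend on the observations.

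Data-driven links are studied, for estimation, in~\cite{Zhao,Khawatmi}, where clustering errors are shown to be exponentially rare. That is enough for a mean-square analysis. It is not enough for decisions, whose errors are exponentially rare as well. We know of no earlier error exponent or exact asymptotics for the algorithm of~\cite{MS} that accounts for clustering errors. Learning rates that stay bounded as the network grows are known for Bayesian agents who observe only each other's actions~\cite{Harel,Huang}. Here the agents exchange real-valued statistics, and the loss has a different cause.

Some of our tools are borrowed. Lemma~\ref{lem:one} combines exponential tilting, as in~\cite{BR,Matta2}, with the smoothing proof of the local limit theorem in~\cite[Ch.~10]{Breiman}. Organizing rare events into excursions follows the clumping idea of~\cite{Aldous}. Inequality~\eqref{eq:energy} is a standard device in the analysis of averaging algorithms, see e.g.,~\cite{Nedic}.

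\subsection{Contribution and Organization}

Section~\ref{sec:single} describes how a single agent errs, and Sec.~\ref{sec:net} introduces the network. In Sec.~\ref{sec:collapse}, Theorem~\ref{th:exact} gives the exact asymptotic contribution of the most likely clustering errors, and Theorem~\ref{th:which} identifies clusters for which this contribution exceeds the error probability of isolated agents. In Sec.~\ref{sec:ceiling}, Theorem~\ref{th:ceiling} gives the supremum of the error exponent over all networks. Section~\ref{sec:concl} concludes. The longer proofs are in the appendices.

\subsection{Notation}

Random quantities are in boldface. Probability mass functions (PMFs) on a finite alphabet $\cA$ are row vectors, and $\ip{q}{d}=\sum_a q(a)d(a)$. The Kullback--Leibler divergence is $D(\cdot\|\cdot)$, logarithms are natural, and $[x]^\pm=\max(\pm x,0)$. Limits are for $\mu\to0$ with the network fixed. Positive constants $c,C$ do not depend on $\mu$ or on time, and may change from line to line. Times such as $t/\mu$ are rounded up. Throughout,
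\[
\lambda_j=(1-\mu)^j,\qquad W=\lceil\mu^{-2}\rceil .
\]
By Hoeffding's inequality, a sum of independent, uniformly bounded terms with weights $\mu\lambda_j$ deviates from its mean by a fixed amount with probability at most $Ce^{-c/\mu}$. We refer to this fact as \emph{concentration}.

\section{Single Agent: How a Private Error Occurs}
\label{sec:single}

\subsection{Error Exponents}

Hypotheses $\cH_1,\dots,\cH_H$ correspond to distinct, strictly positive PMFs $p_1,\dots,p_H$. For $g\ne h$ let
\[
d_{hg}=\log\frac{p_h}{p_g},\qquad D_{hg}=D(p_h\|p_g),\qquad
\psi_{hg}(\lambda)=\log\ip{p_h}{e^{-\lambda d_{hg}}},\qquad
p_{hg}^{\lambda}=p_h\,e^{-\lambda d_{hg}-\psi_{hg}(\lambda)} .
\]
The function $\psi=\psi_{hg}$ is strictly convex, with $\psi(0)=\psi(1)=0$, $\psi'(0)=-D_{hg}$, and $\psi'(1)=D_{gh}$. The tilted PMFs satisfy $\ip{p_{hg}^\lambda}{d_{hg}}=-\psi'(\lambda)$ and $D(p_{hg}^\lambda\|p_h)=\lambda\psi'(\lambda)-\psi(\lambda)$. Define
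\begin{equation}
E_{hg}=-\int_0^1\frac{\psi_{hg}(\lambda)}{\lambda}\,d\lambda=\int_0^1\frac{D(p_{hg}^\lambda\|p_h)}{\lambda}\,d\lambda,
\qquad q_{hg}=\int_0^1p_{hg}^\lambda\,d\lambda .
\label{eq:E}
\end{equation}
The number $E_{hg}$ is the known single-agent exponent~\cite{Matta1,ASL}. The PMF $q_{hg}$ is neutral between the two hypotheses: $\ip{q_{hg}}{d_{hg}}=0$.

\subsection{Behavior Around an Error}

Let $\{\bx(i)\}_{i\in\mathbb Z}$ be independent with PMF $p_h$, and let $\bdel(i)$ be the unit mass at $\bx(i)$. At steady-state the agent holds the weighted empirical PMF $\bz(i)=\mu\sum_{j\ge0}\lambda_j\bdel(i-j)$. It prefers $\cH_g$ to $\cH_h$ when
\[
\by(i)=\mu^{-1}\ip{\bz(i)}{d_{hg}}=\sum_{j\ge0}\lambda_j\,d_{hg}(\bx(i-j))
\]
is negative. Ties have probability zero. Indeed, by a theorem of L\'evy, a convergent sum of independent discrete variables has an atom only if the product of their largest point masses is positive.

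Around an error, $\by$ behaves like a two-sided random walk $\bxi$, which we call the \emph{$(h,g)$-excursion}. The variable $-\bxi(0)$ is exponential with mean one. The increments $\bxi(i)-\bxi(i-1)$ are independent of it and of each other, and equal $d_{hg}$ evaluated at a letter drawn from $p_g$ if $i\le0$ and from $p_h$ if $i\ge1$. Thus $\bxi(i)\to+\infty$ in both time directions.

\begin{lemma}\label{lem:one}
Let
\begin{equation}
K_{hg}(\mu)=\sqrt{\frac{\mu}{2\pi D_{gh}}}\;\exp\Big(\frac{E_{hg}}2-\frac{E_{hg}}{\mu}\Big).
\label{eq:K}
\end{equation}
\begin{enumerate}
\item[(i)] The ratio $\P(\by(0)\le y)/K_{hg}(\mu)$ tends to $e^y$ locally uniformly in $y$, and is at most $Ce^y$ for all $y\le0$.
\item[(ii)] For each fixed $\varepsilon>0$, $\P(\|\bz(0)-q_{hg}\|>\varepsilon\mid\by(0)\le0)\le Ce^{-c/\mu}$.
\item[(iii)] Given $\by(0)\le0$, the finite-dimensional distributions of $\by$ converge to those of $\bxi$.
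\end{enumerate}
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:one}.
\end{IEEEproof}

For non-lattice statistics, the case $y=0$ of (i) is an instance of~\cite[Th.~3]{Matta2}. No such restriction is made here.

\section{Agent Network: Diffusion with Estimated Clusters}
\label{sec:net}

\subsection{Problem Formulation}

Consider $S$ agents on an undirected graph, and let $\cI_k$ be the neighborhood of agent $k$, including $k$. The observations $\bx_k(i)$ are independent over agents and time, and those of agent $k$ have PMF $p_{h_k}$. Stack the unit masses $\bdel_k(i)$ as the rows of a matrix $\bdel(i)$, and stack the private and shared statuses likewise. The algorithm is
\begin{subequations}\label{eq:alg}
\begin{align}
\bz(i)&=(1-\mu)\bz(i-1)+\mu\bdel(i),\qquad \bs_k(i)=\arg\max_h\ip{\bz_k(i)}{\log p_h},\\
\bw(i)&=A(\bs(i-1))\,\big[(1-\mu)\bw(i-1)+\mu\bdel(i)\big].
\end{align}
\end{subequations}
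We call $\bs_k(i)$ the \emph{label} of agent $k$. Its \emph{decision} is $\arg\max_h\ip{\bw_k(i)}{\log p_h}$. Taking inner products with $\log p_h$ turns~\eqref{eq:alg} into Algorithm IA of~\cite{MS}.

For each vector of labels $\sigma$, the matrix $A(\sigma)$ is nonnegative, right-stochastic, and independent of $\mu$, and
\[
a_{k\ell}(\sigma)>0\iff \ell\in\cI_k\ \text{ and }\ \sigma_\ell=\sigma_k .
\]
This covers the rule in~\cite[Eq.~(19)]{MS} with self-weights in $(0,1)$. We say that the weights are \emph{doubly stochastic} if every $A(\sigma)$ is. Examples are Metropolis weights on any graph, and the rule of~\cite{MS} with a common self-weight on a complete graph.

A \emph{cluster} is a maximal connected set of agents under the same hypothesis. Let $A$ denote the matrix for the true labels. It has one primitive block per cluster, so $A^j$ converges geometrically to a limit $\Pi$. Each row of $\Pi$ is the Perron vector of the corresponding cluster.

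By steady-state we mean the unique bounded solution of~\eqref{eq:alg} on $i\in\mathbb Z$, which is stationary. Let $P_k(\mu)$ be the steady-state probability that the decision of agent $k$ is wrong. All results below hold whether or not tied decisions are counted as errors. They therefore also hold for the upper and lower limits of the error probability of the algorithm started at time zero. To see this, note that its labels at time $i$ agree with the stationary ones with probability tending to one as $i\to\infty$, so its statuses converge in distribution to the stationary ones.

\subsection{The Two Benchmarks}

Put $E_k=\min_{g\ne h_k}E_{h_kg}$ and $E_*=\min_kE_k$. By Lemma~\ref{lem:one}, the error probability in isolation is
\begin{equation}
P_k^{\rm iso}(\mu)=\P(\bs_k(0)\ne h_k)=\Theta\big(\sqrt\mu\,e^{-E_k/\mu}\big).
\label{eq:iso}
\end{equation}
With perfect clustering and doubly stochastic weights, an agent of cluster $\cC$ has exponent $|\cC|E_k$~\cite{Matta1,ASL}.

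\section{Collapse of Entire Clusters}
\label{sec:collapse}

\subsection{Effect of One Excursion}

A \emph{pair} $u=(\ell,g)$ consists of an agent $\ell$ and a hypothesis $g\ne h_\ell$. It is \emph{critical} if $E_{h_\ell g}=E_*$, that is, if it is among the most likely private errors in the network. Write $K_u=K_{h_\ell g}$, and let $A_u$ be the combination matrix when agent $\ell$ has label $g$ and all other labels are true.

When $\ell$ first takes the label $g$, the private statuses are close to the matrix $z^u$ whose row $\ell$ is $q_{h_\ell g}$ and whose other rows are the true PMFs. The shared statuses are close to $\Pi z^u$. They are then multiplied by a random string of matrices. To describe the string, let $\bxi$ be the $(h_\ell,g)$-excursion, and set
\[
\cU=\{\bxi(i)>0\text{ for all }i<0\},\qquad
\bM(i)=\begin{cases}A_u,&\bxi(i)\le0,\\ A,&\bxi(i)>0,\end{cases}
\qquad
\br=\lim_{L\to\infty}\Pi\,\bM(L)\cdots\bM(0)\,\Pi z^u .
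\]
The last sequence is eventually constant, because $\Pi A=\Pi$. All rows of $\br$ in a cluster $\cC$ equal one PMF, $\br_\cC$.

If $\cC$ is under $\cH_h$, its status relaxes in the next $t/\mu$ steps to $e^{-t}\br_\cC+(1-e^{-t})p_h$. For $t>0$, this PMF yields a strictly wrong decision if $t<\btau_{\cC,u}$ and a strictly correct one if $t>\btau_{\cC,u}$, where
\begin{equation}
\btau_{\cC,u}=\log\Big(1+\max_{f\ne h}\frac{[\ip{\br_\cC}{d_{hf}}]^-}{D_{hf}}\Big).
\label{eq:tau}
\end{equation}
This variable is bounded. The constant $\kappa_{\cC,u}=\E[\btau_{\cC,u}\mathbf 1_{\cU}]$ does not depend on $\mu$.

\subsection{Exact Asymptotics}

\begin{theorem}\label{th:exact}
For every network, every cluster $\cC$, and every $k\in\cC$,
\begin{equation}
P_k(\mu)=\frac1\mu\sum_{u\ \mathrm{critical}}\big(\kappa_{\cC,u}+o(1)\big)\,K_u(\mu).
\label{eq:main}
\end{equation}
The same formula holds for the probability that all agents of $\cC$ are wrong simultaneously.
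\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:exact}.
\end{IEEEproof}

We say that $\cC$ \emph{collapses} if $\kappa_{\cC,u}>0$ for some critical $u$. In that case~\eqref{eq:iso} and~\eqref{eq:main} give, for every $k\in\cC$,
\begin{equation}
\frac{P_k(\mu)}{P_k^{\rm iso}(\mu)}=\Theta\Big(\frac1\mu\,e^{(E_k-E_*)/\mu}\Big)\longrightarrow\infty .
\label{eq:ratio}
\end{equation}
The distance of $k$ from the border does not even affect the leading constant in~\eqref{eq:main}. The factor $1/\mu$ arises because a private error lasts $O(1)$ steps, while the network needs order $1/\mu$ steps to repair it.

\subsection{Which Clusters Collapse}

\begin{theorem}\label{th:which}
Let $u=(\ell,g)$ be critical, let $h=h_\ell$, and suppose that $\ell$ has a neighbor under $\cH_g$. Let $\cC$ be the cluster of $\ell$, and let $\cG$ be the union of the clusters under $\cH_g$ that are adjacent to $\ell$. Denote by $\alpha$ the entry $\ell$ of the Perron vector of $A$ on $\cC$, and by $\beta$ the entry $\ell$ of the Perron vector of $A_u$ on $\cG\cup\{\ell\}$. Put
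\[
\Delta=\Big(\frac1\alpha-1\Big)D_{hg}-\Big(\frac1\beta-1\Big)D_{gh}.
\]
If $\Delta<0$, then $\cC$ collapses. If $\Delta>0$, then every cluster in $\cG$ collapses.
\end{theorem}

\begin{IEEEproof}
Replace each status by its inner product with $d_{hg}$. Then $\Pi z^u$ equals $x_0=(1-\alpha)D_{hg}$ on $\cC$ and $y_0=-D_{gh}$ on $\cG$. Let $\Pi_u=\lim_jA_u^j$. Under $A_u$, neither $\cC\setminus\{\ell\}$ nor $\cG\cup\{\ell\}$ has links to its complement. Hence $\Pi\Pi_u$ maps a vector with values $x$ on $\cC$ and $y$ on $\cG$ to one with values
\begin{equation}
y'=(1-\beta)y+\beta x\ \text{ on }\cG,\qquad x'=(1-\alpha)x+\alpha y'\ \text{ on }\cC .
\label{eq:trip}
\end{equation}
This map multiplies $x-y$ by $(1-\alpha)(1-\beta)<1$. It preserves $x/\alpha+(1/\beta-1)y$, whose initial value is $\Delta$. Under iteration, both values therefore tend to $\Delta/(1/\alpha+1/\beta-1)$.

Choose $R\ge1$ such that $(\Pi\Pi_u)^R\Pi z^u$ has the sign of $\Delta$ on $\cC\cup\cG$. By continuity there is an $L$ with the following property. If $\bM(0),\bM(1),\dots$ contains exactly $R$ runs of $A_u$, and all runs of either matrix have length at least $L$, then $\br$ has the sign of $\Delta$ on $\cC\cup\cG$.

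Such a pattern occurs together with $\cU$ with positive probability. Indeed, $d_{hg}$ takes both signs, and $\bxi(0)>\min d_{hg}$ with positive probability. Given such a value, the past and the future are independent. One backward step can make the walk positive, and finitely many prescribed forward steps create the required runs. In each direction the walk then stays positive with positive probability, because its drift is positive. By~\eqref{eq:tau}, $\kappa_{\cC,u}>0$ if $\Delta<0$. If $\Delta>0$, the same holds for the clusters in $\cG$, since $d_{gh}=-d_{hg}$.
\end{IEEEproof}

\begin{corollary}\label{cor}
Let $H=2$. Of any two adjacent clusters at least one collapses, except possibly in the balanced case $\Delta=0$. For doubly stochastic weights, $\Delta=(|\cC|-1)D_{hg}-|\cG|D_{gh}$. If, in addition, $\psi_{12}=\psi_{21}$, then every cluster adjacent to a cluster at least as large collapses.
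\end{corollary}
\begin{IEEEproof}
An edge between two clusters has an endpoint that belongs to a critical pair. Both endpoints do when $\psi_{12}=\psi_{21}$, and then $D_{12}=D_{21}$. For doubly stochastic weights, $\alpha=1/|\cC|$ and $\beta=1/(|\cG|+1)$.
\end{IEEEproof}

One edge between two arbitrarily large clusters is thus enough. For general $H$, Theorem~\ref{th:which} applies when the most confusable hypotheses meet at a border. This is the case in the first experiment of~\cite[Sec.~VII-A]{MS} when the separation is small. There $E_{hg}$ is asymptotically $\frac34\|p_h-p_g\|_2^2$, and the two clusters use $p_1$ and $p_4$, which are the closest pair.

\subsection{An Example in Closed Form}

Take a complete graph with $N$ agents under $p_1=[1-\epsilon,\ \epsilon]$ and $N$ agents under $p_2=[\epsilon,\ 1-\epsilon]$, where $\epsilon<1/2$. Let each agent average uniformly over all agents with its label, and put $\rho=\epsilon/(1-\epsilon)$.

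The excursion has steps $\pm\log\rho$. By the gambler's ruin formula, $\P(\cU)=(1-\rho)(1-2\epsilon)$, and given $\cU$ there are $r$ runs of $A_u$ with probability $(1-\rho)\rho^{r-1}$. Here $A=\Pi$ and $A_u=\Pi_u$, so each run applies~\eqref{eq:trip} exactly, with $\alpha=1/N$ and $\beta=1/(N+1)$. The value $y$ stays negative, so only the $N$ agents of a cluster can overturn it. Theorem~\ref{th:exact} gives
\[
\lim_{\mu\to0}\frac{\mu P_k(\mu)}{P_k^{\rm iso}(\mu)}
=N(1-2\epsilon)(1-\rho)^2\sum_{r\ge1}\rho^{r-1}
\log\Big(1+\frac1{2N}\Big[1-(2N-1)\Big(\frac{N-1}{N+1}\Big)^{r}\Big]^+\Big).
\]
The limit is positive for every $N$, so the cluster size has moved from the exponent into the constant. The constant decreases quickly for large $N$, since about $\frac N2\log(2N)$ round trips are needed. For large clusters the ratio~\eqref{eq:ratio} may therefore exceed one only at very small step-sizes.

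\section{A Ceiling on the Error Exponent}
\label{sec:ceiling}

A cluster that does not collapse might still be expected to enjoy the exponent of perfect clustering. For large clusters this fails, even when there are no borders at all.

Let $H=2$, let agent $k$ be under $\cH_h$, and let $g$ be the other hypothesis. Abbreviate $\psi=\psi_{hg}$, $D=D_{hg}$, and $E=E_{hg}$. Let $\lc$ be the minimizer of $\psi$, so that $\Gamma=-\psi(\lc)$ is the Chernoff information. Define
\begin{equation}
\bar E=E+\Gamma\Big(1+\log\frac{\lc D}{\Gamma}\Big)-\int_{\lc}^1\frac{\psi(\lambda)}{\lambda}\,d\lambda,
\qquad V=\max_{0\le\lambda\le2}\psi''(\lambda).
\label{eq:bar}
\end{equation}

\begin{theorem}\label{th:ceiling}
(a) For every graph, every choice of weights, and all states of the other agents,
\[
\limsup_{\mu\to0}\,-\mu\log P_k(\mu)\le\bar E .
\]
(b) If the graph is connected, the weights are doubly stochastic, and all $S$ agents are under $\cH_h$, then
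\[
\liminf_{\mu\to0}\,-\mu\log P_k(\mu)\ge\min\Big\{SE,\ \bar E-\frac{3V}{4S}\Big\}.
\]
Hence $\bar E$ is the supremum of the error exponent over all networks.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:ceiling}.
\end{IEEEproof}

The proof exhibits an error path that attains the ceiling. The private status of one agent drifts to the decision boundary, at cost $E$. It then stays just on the wrong side, which keeps the agent disconnected while the information received from the network fades. A last stretch of misleading data overturns the decision.

For weak signals the ceiling is a universal multiple of $E$. As $p_g\to p_h$, we have $\psi''\sim2D$ uniformly on $[0,2]$, so $\psi(\lambda)\sim-D\lambda(1-\lambda)$, $E\sim D/2$, $\Gamma\sim D/4$, and $\lc\to1/2$. Then~\eqref{eq:bar} yields
\[
\frac{\bar E}{E}\to\frac74+\frac{\log2}{2}\approx2.097,\qquad \frac{3V}{4SE}\to\frac3S .
\]
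In this regime, an isolated agent that accepts the slower step-size $0.47\mu$ has an exponentially smaller steady-state error than any agent of any network running~\eqref{eq:alg} with step-size $\mu$. A network-independent ceiling also exists for $H>2$; see the end of Appendix~\ref{app:ceiling}.

\section{Conclusion}
\label{sec:concl}

Clustering errors in~\eqref{eq:alg} are rare, but they can determine the error probability of agents arbitrarily far from a border. They can make a whole cluster less reliable than an isolated agent by an unbounded factor, and they bound the error exponent independently of the network size.

The results are asymptotic in $\mu$ for a fixed network. For a cluster that does not collapse, Theorem~\ref{th:exact} gives only an upper bound on the error probability. The exact exponent of such a cluster remains open, as does the best ceiling for $H>2$. The proof of Theorem~\ref{th:which} uses the fact that repeated changes of label cost only a constant factor in probability, which suggests studying labels with hysteresis.

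\appendices

\section{Proof of Lemma~\ref{lem:one}}
\label{app:one}

Drop the subscripts $hg$ from $\psi$, $d$, $p^\lambda$, $E$, and $K$. Under $\tilde\P$, let the $\bx(-j)$, $j\ge0$, be independent with PMFs $p^{\lambda_j}$. Then $d\P/d\tilde\P=\exp(\by(0)+\Psi)$, where $\Psi=\sum_j\psi(\lambda_j)$. Apply the trapezoidal rule with mesh $-\log(1-\mu)$ to $t\mapsto\psi(e^{-t})$, which vanishes at zero and has an integrable second derivative. This gives
\begin{equation}
\Psi=\frac{E}{\log(1-\mu)}+O(\mu)=-\frac E\mu+\frac E2+O(\mu).
\label{eq:Psi}
\end{equation}
Since $\mu\lambda_j=\lambda_j-\lambda_{j+1}$, the mean and variance of $\by(0)$ under $\tilde\P$ are Riemann sums:
\[
-\sum_j\lambda_j\psi'(\lambda_j)=-\frac1\mu\int_0^1\psi'\,d\lambda+O(1)=O(1),\qquad
\sum_j\lambda_j^2\psi''(\lambda_j)\sim\frac1\mu\int_0^1\lambda\psi''\,d\lambda=\frac{D_{gh}}{\mu}.
\]
The summands of $\by(0)$ are uniformly bounded. By the central limit theorem, its characteristic function $\phi$ under $\tilde\P$ satisfies $\phi(\sqrt\mu\,s)\to e^{-D_{gh}s^2/2}$.

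The variance of $d$ under $p^\lambda$ is bounded away from zero for $\lambda\in[0,1]$. So there is an $s_0>0$ such that its characteristic function has modulus at most $e^{-cs^2}$ for $|s|\le s_0$, uniformly in $\lambda$. Fix $R\ge s_0$ and keep only the factors of $\phi$ with $\lambda_j\le s_0/R$. This yields $|\phi(s)|\le e^{-c_Rs^2/\mu}$ for $|s|\le R$, in the lattice case as well.

Let $\nu_\mu$ be the law of $\by(0)$ under $\tilde\P$, multiplied by $\sqrt{2\pi D_{gh}/\mu}$. Suppose $f$ is continuous and integrable, and its Fourier transform $\hat f$ is supported in $[-R,R]$. Fourier inversion and dominated convergence give
\[
\int f\,d\nu_\mu=\sqrt{\frac{D_{gh}}{2\pi}}\int\hat f(\sqrt\mu\,s)\,\phi(\sqrt\mu\,s)\,ds\longrightarrow\hat f(0)=\int f\,dx,
\]
and the left-hand side is at most $C_R\|f\|_1$ in modulus. The function $f_0(x)=(\sin x/x)^2+(\sin(\pi x)/(\pi x))^2$ is of this kind and is strictly positive. Its translates show that $\sup_y\nu_\mu([y,y+1])\le C$. The functions $e^{\mathrm{i}tx}f_0(x)$, with L\'evy's continuity theorem, show that $f_0\,d\nu_\mu\to f_0\,dx$ weakly. Hence $\nu_\mu$ tends vaguely to Lebesgue measure. By~\eqref{eq:Psi},
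\[
\P(\by(0)\le y)=(1+O(\mu))\,K(\mu)\int_{(-\infty,y]}e^x\,\nu_\mu(dx).
\]
This proves (i), where local uniformity follows from monotonicity in $y$.

Under $\tilde\P$, the mean of $\bz(0)$ is $\mu\sum_j\lambda_jp^{\lambda_j}=q_{hg}+O(\mu)$. The law conditioned on $\by(0)\le0$ has density at most $C\mu^{-1/2}$ with respect to $\tilde\P$. So (ii) follows by concentration.

For (iii), fix letters $a_0,\dots,a_{L-1}$. We have $\by(0)=\lambda_L\by(-L)+\sum_{j<L}\lambda_jd(\bx(-j))$, and the two terms are independent. By (i),
\[
\frac{\P\big(\bx(-j)=a_j\text{ for }0\le j<L,\ \by(0)\le y\big)}{K(\mu)}\to e^{y}\prod_{j<L}p_h(a_j)e^{-d(a_j)}=e^y\prod_{j<L}p_g(a_j).
\]
Future observations are unaffected by the conditioning, and $\by(i)-\by(i-1)=d(\bx(i))-\mu\by(i-1)$. The claim follows.

\section{Proof of Theorem~\ref{th:exact}}
\label{app:exact}

For a pair $u=(\ell,g)$, let $\by_u(i)=\mu^{-1}\ip{\bz_\ell(i)}{d_{h_\ell g}}$, $\cB_u(i)=\{\by_u(i)\le0\}$, and $\Q_u=\P(\,\cdot\mid\cB_u(0))$. Time $i$ is \emph{bad} if some $\cB_u(i)$ occurs. At all other times every label is true.

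\subsection{Two Lemmas}

\begin{lemma}\label{lem:two}
If $u$ is critical and $u'\ne u$, then for all $i\in\mathbb Z$,
\[
\Q_u(\cB_u(i))\le Ce^{-c\min(|i|,1/\mu)},\qquad \Q_u(\cB_{u'}(i))\le Ce^{-c/\mu}.
\]
\end{lemma}
\begin{IEEEproof}
Let $u=(\ell,g)$ and $h=h_\ell$. By stationarity, the first probability is even in $i$. Take $i>0$ and put $r=\min(i,1/\mu)$. Then
\[
\by_u(i)=\lambda_i\by_u(0)+\sum_{j<i}\lambda_jd_{hg}(\bx_\ell(i-j)).
\]
The sum is independent of $\cB_u(0)$, its mean is at least $2c_1r$ for some $c_1>0$, and $\sum_{j<i}\lambda_j^2\le r$. The event $\cB_u(i)$ forces either $\by_u(0)\le-c_1r$ or a deviation of the sum by at least $c_1r$. Lemma~\ref{lem:one}(i) and Hoeffding's inequality bound both probabilities by $Ce^{-cr}$.

If $u'$ is not critical, the second bound follows from $\Q_u(\cB_{u'}(i))\le CK_{u'}/K_u$. If $u'$ concerns another agent, it follows from independence. There remains a critical $u'=(\ell,f)$. As $K_u$ and $K_{u'}$ are of the same order, we may exchange the two pairs and assume $i\ge0$. Divide the identity
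\[
D(p_{hg}^\lambda\|p_{hf}^\lambda)=D(p_{hg}^\lambda\|p_h)+\lambda\ip{p_{hg}^\lambda}{d_{hf}}+\psi_{hf}(\lambda)
\]
by $\lambda$ and integrate over $[0,1]$. The left-hand side is nonnegative, and positive near $\lambda=1$. By~\eqref{eq:E}, $\ip{q_{hg}}{d_{hf}}>E_{hf}-E_{hg}=0$. By Lemma~\ref{lem:one}(ii), $\ip{\bz_\ell(0)}{d_{hf}}\ge c_2>0$ outside an event of $\Q_u$-probability $Ce^{-c/\mu}$. Given such a past, $\ip{\bz_\ell(i)}{d_{hf}}$ has mean at least $\min(c_2,D_{hf})$, and concentration applies.
\end{IEEEproof}

\begin{lemma}\label{lem:three}
If no time in $[r,s-1]$ is bad, then, uniformly in $r<s$ and in the data,
\[
\bw(s)=\Pi\bz(s)+\lambda_{s-r}\big[A^{s-r}\bw(r)-\Pi\bz(r)\big]+O(\mu).
\]
\end{lemma}
\begin{IEEEproof}
Iterating~\eqref{eq:alg}, the remainder is $\mu\sum_{j<s-r}\lambda_j(A^{j+1}-\Pi)\bdel(s-j)$, and $\sum_j\|A^{j+1}-\Pi\|<\infty$.
\end{IEEEproof}

\subsection{Proof of the Theorem}

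Let $\cF(i)$ be either of the two error events in the theorem, at time $i$. Put $K_*=\sqrt\mu\,e^{-E_*/\mu}$ and $n=\lceil T/\mu\rceil$, where $T$ is a large constant exceeding all values of~\eqref{eq:tau}.

\emph{Step 1: errors without a recent bad time.} We claim that
\begin{equation}
\P\big(\cF(0),\text{ no bad time in }[-n,-1]\big)=O(K_*).
\label{eq:step1}
\end{equation}
If there is no bad time in $[-W,-1]$, Lemma~\ref{lem:three} gives $\bw(0)=\Pi\bz(0)+O(\mu)$. Since $\Pi$ averages within clusters, an error forces $\by_u(0)\le C$ for some $u$. This has probability $O(K_*)$ by Lemma~\ref{lem:one}(i).

Otherwise there is a bad time in $[-W,-n-1]$, an event of probability $O(WK_*)$. By Lemma~\ref{lem:three} with $r=-n$, an error now forces $\mu\by_u(0)\le C(e^{-T}+\mu)$ for some $u=(\ell,f)$. Given the data up to time $-n$, the mean of $\mu\by_u(0)$ is at least $D_{h_\ell f}-Ce^{-T}$. For large $T$ the conditional probability is thus at most $Ce^{-c/\mu}$, and~\eqref{eq:step1} follows.

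\emph{Step 2: the first bad time.} Split the rest of $\cF(0)$ according to the first bad time $-j$ in $[-n,-1]$, and shift time by $j$. By Lemmas~\ref{lem:one} and~\ref{lem:two}, noncritical pairs and simultaneous occurrences of two pairs contribute $O(nK_*e^{-c/\mu})$. Therefore
\begin{equation}
\P(\cF(0))=\sum_{u\ \mathrm{critical}}\P(\cB_u(0))\sum_{j=1}^n\Q_u\big(\cF(j),\text{ no bad time in }[j-n,-1]\big)+O(K_*).
\label{eq:step2}
\end{equation}

\emph{Step 3: the limit of each term.} Fix a critical $u$, an integer $L$, and $t\in(0,T)$, and let $j=\lceil t/\mu\rceil$. By Lemma~\ref{lem:two}, outside an event of $\Q_u$-probability $Ce^{-cL}+o(1)$, the only events $\cB_{u'}(i)$ that occur for $|i|\le W$ have $u'=u$ and $|i|\le L$. Assume that this is so. For small $\mu$, the condition on bad times in~\eqref{eq:step2} then says that $\by_u(i)>0$ for $-L\le i<0$. When it holds, Lemma~\ref{lem:three} gives $\bw(0)=\Pi\bz(0)+O(\mu)$.

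For $0\le i\le L$, the matrix $\bM_\mu(i)=A(\bs(i))$ is $A_u$ if $\by_u(i)<0$ and $A$ if $\by_u(i)>0$. Hence
\[
\bw(L+1)=\bM_\mu(L)\cdots\bM_\mu(0)\,\Pi\bz(0)+O(L\mu),\qquad \bz(L+1)=\bz(0)+O(L\mu).
\]
Let $p$ be the matrix of true PMFs, so that $\Pi p=p$. By Lemma~\ref{lem:one}(ii) and concentration, $\bz(0)\to z^u$ and $\bz(j)\to e^{-t}z^u+(1-e^{-t})p$ in $\Q_u$-probability. Lemma~\ref{lem:three} with $r=L+1$ and $s=j$ now gives
\[
\bw(j)=e^{-t}\,\Pi\,\bM_\mu(L)\cdots\bM_\mu(0)\,\Pi z^u+(1-e^{-t})p+o(1)
\]
in $\Q_u$-probability, on the events just described. By Lemma~\ref{lem:one}(iii), the signs of $\by_u(-L),\dots,\by_u(L)$ converge jointly in law to those of $\bxi$, whose marginals are continuous.

Exclude the countably many $t$ that are values of~\eqref{eq:tau} for some finite string of matrices. For every other $t$, the limiting decision is strictly correct or strictly wrong, simultaneously for all agents of $\cC$. Letting $\mu\to0$ and then $L\to\infty$, the $j$-th term in~\eqref{eq:step2} tends to $\P(\cU,\ \btau_{\cC,u}>t)$. By bounded convergence, $\mu$ times the inner sum tends to
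\[
\int_0^T\P(\cU,\ \btau_{\cC,u}>t)\,dt=\kappa_{\cC,u}.
\]
Since $\P(\cB_u(0))\sim K_u$, this proves~\eqref{eq:main}.

\section{Proof of Theorem~\ref{th:ceiling}}
\label{app:ceiling}

In the proofs of (a) and (b), each status is replaced by its inner product with $d=d_{hg}$. Strict convexity gives $\Gamma<\lc D$. Put $T_0=\log(D/\Gamma)$ and $t_1=T_0+\log\lc>0$.

\subsection{Part (a)}

Fix a small $\eta>0$ and define
\[
\lambda(t)=\begin{cases}e^t,&t\le0,\\ \lc+\eta,&0<t\le t_1,\\ e^{t-T_0},&t_1<t\le T_0,\end{cases}
\qquad m(t)=-\psi'(\lambda(t))\in[-D_{gh},D].
\]
Let $i_0=\lfloor T_0/\mu\rfloor$. Under $\tilde\P$, give $\bx_k(i)$ the PMF $p_{hg}^{\lambda(\mu i)}$ for $i\le i_0$, and leave all other data unchanged. Then
\begin{equation}
\mu D(\tilde\P\|\P)\to\int_{-\infty}^{T_0}\big[\lambda(t)\psi'(\lambda(t))-\psi(\lambda(t))\big]dt
=E+t_1\big(\Gamma+O(\eta)\big)+\Gamma-\int_{\lc}^1\frac{\psi(\lambda)}\lambda\,d\lambda=\bar E+O(\eta).
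\label{eq:KL}
\end{equation}
The mean of $\bz_k(i)$ under $\tilde\P$ is $\zeta(\mu i)+o(1)$, uniformly in $i\le i_0$, where $\zeta(t)=\int_{-\infty}^te^{s-t}m(s)\,ds$. For $t\le0$ we have $\zeta(t)=-\psi(e^t)/e^t$, which decreases from $D$ to $0$. On $(0,T_0]$ we have $m<0$, and so $\zeta<0$.

Fix a small $\varepsilon>0$. By concentration and a union bound, the following holds on $[-W,i_0]$ with $\tilde\P$-probability tending to one. All agents other than $k$ keep their true labels. Agent $k$ has label $h$ up to time $-\varepsilon/\mu$, and label $g$ from time $\varepsilon/\mu$ on.

By Lemma~\ref{lem:three}, all shared statuses at time $-\varepsilon/\mu$ are then at most $D+o(1)$ in probability. Their maximum grows by $O(\varepsilon)$ in the next $2\varepsilon/\mu$ steps, whatever the labels. Afterwards the combination matrix is the fixed matrix $A_{(k,g)}$. The block containing $k$ consists of $k$ and agents under $\cH_g$, whose inputs have mean $-D_{gh}\le m(t)$. The weights in this last phase are deterministic, so concentration gives $\bw_k(i_0)\le\omega+O(\varepsilon)+o(1)$ in probability, where
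\[
\omega=De^{-T_0}+\int_0^{T_0}e^{t-T_0}m(t)\,dt
=\Gamma+\int_0^{t_1}e^{t-T_0}m(t)\,dt-\int_{\lc}^1\psi'\,d\lambda
=\int_0^{t_1}e^{t-T_0}m(t)\,dt<0 .
\]
For small $\varepsilon$, the event $\cF=\{\bw_k(i_0)<0\}$ thus has $\tilde\P(\cF)\to1$. The data-processing inequality gives
\begin{equation}
-\log\P(\cF)\le\frac{D(\tilde\P\|\P)+\log2}{\tilde\P(\cF)} .
\label{eq:dp}
\end{equation}
Use~\eqref{eq:KL} and let $\eta\to0$.

\subsection{Part (b)}

We cover the error event by $e^{o(1/\mu)}$ half-spaces and bound the probability of each. The bounds involve the function
\[
J(T)=E+De^{-T}-\int_0^T\psi\big(\max(\lc,e^{-s})\big)\,ds,\qquad T\ge0 .
\]
While $e^{-T}\ge\lc$ we have $J'(T)\le0$, because $-\psi(\lambda)\le D\lambda$. Afterwards $J'(T)=\Gamma-De^{-T}$. Hence
\begin{equation}
\min_{T\ge0}J(T)=J(T_0)=\bar E .
\label{eq:J}
\end{equation}

\emph{Step 1: the weights vary slowly.} Let $\bd_j$ be the column vector with entries $\bd_{j\ell}=d(\bx_\ell(-j))$, and let $\bv_j$ be row $k$ of $A(\bs(-1))\cdots A(\bs(-j-1))$. Then $\bw_k(0)=\mu\sum_{j\ge0}\lambda_j\bv_j\bd_j$.

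Let $a\in(0,1)$ be a lower bound on all self-weights. Each $A(\sigma)$ equals $aI+(1-a)A'$, where $A'$ is doubly stochastic and hence a Euclidean contraction. Expanding the square gives, for every row vector $v$,
\begin{equation}
\|vA(\sigma)\|_2^2\le\|v\|_2^2-\frac a{1-a}\|v-vA(\sigma)\|_2^2 .
\label{eq:energy}
\end{equation}
So $\sum_j\|\bv_{j+1}-\bv_j\|_2^2\le C$ for every sequence of labels. By the Cauchy--Schwarz inequality, $\sum_{j<n}\|\bv_{j+1}-\bv_j\|_1\le C\sqrt n$.

\emph{Step 2: a short description of the labels.} Put $b=\lceil\mu^{-1/4}\rceil$ and $R_{\max}=\lceil\bar E/(\Gamma\mu b)\rceil$. Block $r\ge0$ consists of the lags $rb\le j<(r+1)b$. It is \emph{clean} if none of the corresponding times $-j-1$ is bad. For a given realization, let $R$ be the smaller of $R_{\max}$ and the index of the first clean block, and let $n=Rb=O(1/\mu)$.

Each block $r<R$ has an agent $\ell_r$ whose label is wrong at one of its times. The process $\by_\ell=\bz_\ell/\mu$ has bounded increments. So, if $R>0$, setting $\ell(j)=\ell_r$ on block $r<R$ and $\ell(n)=\ell_{R-1}$ gives
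\begin{equation}
\by_{\ell(j)}(-j)\le Cb,\qquad 0\le j\le n .
\label{eq:c1}
\end{equation}

On block $r<R$, let $\hat v_j$ be one probability vector whose entries are multiples of $1/b$ and which is within $\ell_1$-distance $S/b$ of $\bv_{rb}$. For $j\ge n$, let $\hat v_j$ be uniform. Suppose $R<R_{\max}$. The clean block contributes a factor $A^b$, and later factors cannot increase the distance from the uniform vector. So $\|\bv_j-\hat v_j\|_1\le Ce^{-cb}$ for $j\ge n+b$. With Step 1,
\[
\sum_j\lambda_j\|\bv_j-\hat v_j\|_1\le Cb\sqrt n+\frac{Sn}b+2b+\frac{Ce^{-cb}}\mu\le C\mu^{-3/4}.
\]
Thus, if $R<R_{\max}$, the event $\bw_k(0)\le0$ implies
\begin{equation}
\sum_j\lambda_j\hat v_j\bd_j\le C\mu^{-3/4}.
\label{eq:c2}
\end{equation}

The description $(R,\{\ell_r\},\{\hat v_j\})$ takes at most $\exp(C\mu^{-3/4}\log(1/\mu))=e^{o(1/\mu)}$ values. It therefore suffices to fix a deterministic description and to bound, uniformly, the probability of the inequalities that it implies. In each case we combine them into one inequality $\sum_{j,\ell}\theta_{j\ell}\bd_{j\ell}\le o(1/\mu)$ with deterministic $\theta_{j\ell}\ge0$. By Markov's inequality, its probability is at most
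\begin{equation}
\exp\Big(o(1/\mu)+\sum_{j,\ell}\psi(\theta_{j\ell})\Big).
\label{eq:ch}
\end{equation}
Since $\psi$ is convex and $\psi(0)=0$, we have $\sum_\ell\psi(\theta_\ell)\le\psi(\sum_\ell\theta_\ell)$ for nonnegative $\theta_\ell$.

\emph{Step 3: combining the label constraints.} Let $R>0$. Take any $0\le s_0\le\dots\le s_n\le1$, and set $s_{-1}=0$ and $s_j=s_n\lambda_{j-n}$ for $j>n$. Multiply~\eqref{eq:c1} by $s_j-(1-\mu)s_{j-1}\ge0$ and sum over $0\le j\le n$. The multipliers add up to at most $1+\mu n$. Since $\by_\ell(-j)=\sum_{i\ge j}\lambda_{i-j}\bd_{i\ell}$, the result has the form
\begin{equation}
\sum_{j,\ell}\theta'_{j\ell}\bd_{j\ell}\le Cb,\qquad\text{with }\theta'_{j\ell}\ge0\text{ and }\sum_\ell\theta'_{j\ell}=s_j\text{ for all }j\ge0 .
\label{eq:c3}
\end{equation}

\emph{Step 4: the three cases.} If $R=0$, multiply~\eqref{eq:c2} by $S$. Then $\theta_{j\ell}=\lambda_j$, and the sum in~\eqref{eq:ch} is $-SE/\mu+O(1)$ by~\eqref{eq:Psi}.

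If $R=R_{\max}$, use~\eqref{eq:c3} with $s_0=\dots=s_n=\lc$. Since $\psi\le0$ on $[0,1]$, the sum in~\eqref{eq:ch} is at most $\sum_j\psi(s_j)\le-n\Gamma\le-\bar E/\mu$.

If $0<R<R_{\max}$, take $s_j=[\lc-\lambda_j]^+$ for $j<n$ and $s_n=1$, and add~\eqref{eq:c2} to~\eqref{eq:c3}. For $j<n$ we get $\sum_\ell\theta_{j\ell}=\max(\lc,\lambda_j)$, so
\[
\sum_\ell\psi(\theta_{j\ell})\le\psi(\max(\lc,\lambda_j)).
\]
For $j\ge n$ we get $\theta_{j\ell}=\theta'_{j\ell}+\lambda_j/S$, with $\lambda_j\le s_j=\lambda_{j-n}$. For $x,y\in[0,1]$ we have $\psi(x+y)\le\psi(x)+\psi(y)+Vxy$ and $\psi(y)\le-Dy+Vy^2/2$. Hence
\[
\sum_\ell\psi(\theta_{j\ell})\le\psi(s_j)-D\lambda_j+\frac{3V}{2S}\,s_j^2 .
\]
Summing over all $j$ gives
\[
\sum_{j,\ell}\psi(\theta_{j\ell})\le-\frac1\mu\Big[J(\mu n)-\frac{3V}{4S}\Big]+O(1),
\]
uniformly, because $\mu n$ is bounded. Together with~\eqref{eq:J}, the three cases prove (b).

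\subsection{More Than Two Hypotheses}

Fix $g\ne h_k$. Choose $T$, depending only on the PMFs, such that every PMF within $\ell_1$-distance $3e^{-T}$ of $p_g$ is strictly decided as $\cH_g$. Under $\tilde\P$, give agent $k$ the PMF $p_g$ for $2T/\mu$ steps. With probability tending to one, its label is $g$ throughout the last $T/\mu$ steps and all other labels are true. During these steps it combines only data with PMF $p_g$, with deterministic weights. Its shared status therefore ends within $2e^{-T}+o(1)$ of $p_g$. By~\eqref{eq:dp}, its exponent is at most $2TD_{gh_k}$ in every network.

\end{document}
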